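# Identifiable Contrasts and Certifiably Fair Predictors in Discrete Causal Models with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal measures of discrimination are usually evaluated, or enforced on a predictor, only once they are known to be identifiable. Hidden confounding often rules this out. We determine what can still be certified, for every acyclic causal diagram whose observed variables take finitely many values. We construct polynomial coordinates for counterfactual distributions in which the observational data impose linear equations. Call the data *regular* if they come from some model in which every variable retains noise of its own; this excludes only a null set. We prove that, for regular data, the compatible models fill an open subset of the solution space of these equations. This determines every polynomial equality among counterfactual probabilities that the data and the diagram imply. There are two consequences. First, a linear combination of counterfactual probabilities is identifiable if and only if it is a linear combination of products of identifiable c-factors over disjoint, mutually unconfounded sets. Second, for regular data, we characterize all predictors whose direct, indirect, and spurious effects vanish in every compatible model. For a binary attribute and the general, $x$-specific, and $z$-specific measures, the best such predictor in squared loss takes a number of arithmetic operations polynomial in the size of the probability table. It can use mediators on which the effect of the attribute is not identifiable.

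## 1. Introduction

An institution that deploys a predictor may have to show that it does not discriminate through particular causal mechanisms. Plečko and Bareinboim (2022) give this requirement a mathematical form. They express direct, indirect, and spurious discrimination as *contrasts*, which are differences of counterfactual expectations. Their Task 1 is to evaluate these contrasts. Their Task 2 is to build a predictor for which the contrasts are zero.

Both tasks are solved there under the Standard Fairness Model, which excludes hidden confounding between the mediators and the protected attribute or its covariates. Once such confounding is allowed, the measures are generally not identifiable. The remedy offered is to refine the diagram in the hope of restoring identifiability. Often no defensible refinement will do so.

However, the designer of a predictor is in a better position than an auditor of past decisions. The designer chooses the function whose effects must vanish, and chooses it after seeing the data. A guarantee may therefore be available even when the effect of the attribute on each input is unknown.

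**Example 1 (School and test score).** Let $X$ be race, $W_1$ the school attended, and $W_2$ a test score. Suppose the diagram is $X\to W_1\to W_2$, with hidden confounding $X\leftrightarrow W_1$. The effect of $X$ is identifiable on neither mediator. Yet the predictor $W_2-\mathbb E[W_2\mid W_1]$ has zero mean under every intervention on $X$, in every model compatible with the data. □

We want to find *all* predictors of this kind, in any diagram.

### State of the art & challenges

The complete identification algorithms treat one interventional distribution, or one conjunction of counterfactual events, at a time (Huang and Valtorta, 2006; Shpitser and Pearl, 2008; Correa et al., 2021). This leaves two gaps.

a. A contrast is a signed sum of such probabilities. Unidentifiable terms may cancel, so examining the terms separately does not settle whether the sum is identifiable.

b. A proof of non-identifiability exhibits two models that agree on one specially built distribution. A predictor such as that of Ex. 1 is tailored to the distribution actually observed, about which such a proof says nothing.

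Both gaps close once we know all the equalities satisfied by the models compatible with the data. For the observational distribution alone, the equalities implied by a diagram were determined by Evans (2018). We determine them for the joint distribution of all counterfactuals, given the observational distribution.

### 1.1 Contributions

Throughout, the diagram is acyclic, hidden confounding is arbitrary, and the observed variables have finite domains. Sec. 2 collects the background. Our contributions are the following.

1. We prove the Identified Set Theorem (Thm. 1, Sec. 3). In explicit coordinates, the models compatible with a regular distribution lie in an affine space and fill an open subset of it. Almost every compatible distribution is regular (Prop. 1), and regularity cannot be weakened to positivity (Ex. 2).
2. We give a necessary and sufficient condition for any linear combination of counterfactual probabilities to be identifiable (Thm. 2, Sec. 4.1). This settles identifiability for the contrasts of Task 1.
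3. For regular data, we characterize the predictors that are fair in every compatible model (Thm. 3 and Cor. 2, Sec. 4.2). This solves Task 2 without assuming identifiability.

All proofs are in Appendix A.

## 2. Foundations of Causal Inference

### 2.1 Structural causal models & counterfactual queries

A causal diagram $\mathcal G$ on a finite set $V$ has directed edges, which form no cycle, and bidirected edges. Variable $i\in V$ has a finite domain $\mathcal D_i$ of size $m_i\ge2$. For $A\subseteq V$, put $\mathcal D_A=\prod_{i\in A}\mathcal D_i$ and $m_A=|\mathcal D_A|$, and let $\mathrm{pa}(A)$ be the set of all parents of members of $A$.

A *sink* of $A$ is a member with no child in $A$. A nonempty set is *connected* if the bidirected edges among its members connect it. The *districts* of $A$ are its maximal connected subsets. We write $\mathcal C$ for the family of connected sets.

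**Definition 1 (Compatible SCM).** A structural causal model (SCM) is compatible with $\mathcal G$ if each variable is a function of its parents and of some exogenous variables, the exogenous variables are mutually independent, and any two variables with a common exogenous argument are joined by a bidirected edge.

No restriction is placed on the domains of the exogenous variables. We call one *shared* if it enters more than one mechanism.

Fixing the exogenous variables turns the mechanism of $i$ into a *response function* $R_i:\mathcal D_{\mathrm{pa}(i)}\to\mathcal D_i$ (Balke and Pearl, 1994). Let $\mathcal R_i$ be the finite set of all such functions, and $\mathcal R_A=\prod_{i\in A}\mathcal R_i$. Let $\pi$ be the law of $R=(R_i)_{i\in V}$, with marginals $\pi_A$. Every counterfactual variable, nested or not, is a function of $R$. A *linear query* is therefore an expression
$$\langle\varphi,\pi\rangle=\sum_{r\in\mathcal R_V}\varphi(r)\pi(r).$$
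If two disjoint sets $A,B$ have no bidirected edge between them, then $R_A$ and $R_B$ are independent.

### 2.2 C-factors & intrinsic sets

The *c-factor* of $A$ is
$$Q[A](v)=P\big(R_i(v_{\mathrm{pa}(i)})=v_i\text{ for all }i\in A\big),\qquad v\in\mathcal D_V .$$
It is the distribution of $A$ when all other variables are set by intervention. In particular, $Q[V]$ is the observational distribution $P$, and $Q[A]\ge P$.

**Definition 2 (Intrinsic set).** A set is *reachable from* $S$ if it is obtained from $S$ by a sequence of moves of two kinds: deleting a sink, or passing to a subset that has no bidirected edge to the rest of the current set. Let $\mathcal I(S)$ be the family of connected sets reachable from $S$. The members of $\mathcal I=\mathcal I(V)$ are called *intrinsic*.

These are the intrinsic sets of Richardson et al. (2023). We use the following known result.

**Lemma 1 (Tian and Pearl, 2002).** Summing $Q[A]$ over a sink $t$ of $A$ gives $Q[A\setminus t]$. Moreover, $Q[A]$ is the product of the c-factors of the districts of $A$. If $Q[A]>0$, the c-factor of a district $D$ is $\prod_{i\in D}Q[A_{\le i}]/Q[A_{<i}]$, for any topological order. Hence a positive $P$ determines $Q[A]$ for every $A$ reachable from $V$.

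### 2.3 Identifiability & regular data

From now on, $P$ is a positive distribution generated by some compatible SCM, and $\Omega(P)$ is the class of all compatible SCMs that generate it.

**Definition 3 (Identification).** A query is *identified at $P$* if it is constant on $\Omega(P)$. It is *identifiable* if it is identified at every such $P$.

**Definition 4 (Regularity).** An SCM is *noisy* if, for some $\epsilon>0$,
$$P\big(R_i(p)=a\mid\text{shared exogenous variables}\big)\ge\epsilon$$
almost surely, for all $i$, $p\in\mathcal D_{\mathrm{pa}(i)}$, and $a\in\mathcal D_i$. The distribution $P$ is *regular* if $\Omega(P)$ contains a noisy SCM.

In words, the data must admit one explanation in which no value of a variable is excluded by its parents and hidden confounders. The other members of $\Omega(P)$ are unrestricted. Without bidirected edges, every positive $P$ is regular. With them, a positive $P$ can make an inequality constraint tight, and this can identify a query.

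**Example 2 (Tight instrumental inequality).** Take binary variables with $I\to X\to W$ and $X\leftrightarrow W$. Let $I$, $W_{x_0}$, and $W_{x_1}$ be independent fair coins. If $W_{x_1}=w_j$, let $X_{i_j}=x_1$ and let $X_{i_{1-j}}$ be a further fair coin. The resulting $P$ is positive, and $P(x_1,w_j\mid i_j)=1/2$ for $j=0,1$. Every model in $\Omega(P)$ has $P(W_{x_1}=w_j)\ge P(x_1,w_j\mid i_j)$, so $P(W_{x_1}=w_0)=1/2$ is identified at $P$. By Thm. 3 below, this query is identified at no regular distribution. □

## 3. The Models Compatible with the Data

We first introduce coordinates that can be varied independently of each other. We then find which of them the data fix.

### 3.1 Cumulants of the mechanisms

Let $\nu_A$ be the uniform law on $\mathcal R_A$. Let $T_A$ be the space of real functions on $\mathcal R_A$ that sum to zero in each coordinate, so that $T_A=\bigotimes_{i\in A}T_i$. Put $\mathbb T=\prod_{C\in\mathcal C}T_C$.

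A *packing* of $A$ is a possibly empty family $\mathcal B$ of pairwise disjoint connected subsets of $A$. For $\kappa\in\mathbb T$, define the signed measures
$$\pi^\kappa_A=\sum_{\mathcal B\text{ packing of }A}\nu_{A\setminus\bigcup\mathcal B}\otimes\bigotimes_{C\in\mathcal B}\kappa_C. \tag{1}$$

Call an SCM *fully noisy* if the conditional probability of every event $R_i=r$, given the shared exogenous variables, is bounded below by a positive constant.

**Lemma 2 (Free coordinates).**

(i) Each compatible SCM $\mathcal M$ has a unique $\kappa(\mathcal M)\in\mathbb T$ such that $\pi_A=\pi_A^{\kappa(\mathcal M)}$ for all $A$.

(ii) If $\mathcal M$ is fully noisy, every point of $\mathbb T$ sufficiently close to $\kappa(\mathcal M)$ equals $\kappa(\mathcal M')$ for a fully noisy compatible SCM $\mathcal M'$.

(iii) Every regular $P$ is generated by a fully noisy compatible SCM.

In words, each connected set carries one interaction among its mechanisms. Near a fully noisy model, we can change any one of these interactions while keeping all the others exactly as they were.

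### 3.2 What the data fix

For a function $\tau$ on $\mathcal R_A$, define
$$(L\tau)(v)=\sum_{r\in\mathcal R_A}\tau(r)\prod_{i\in A}\mathbb 1\{r_i(v_{\mathrm{pa}(i)})=v_i\}.$$
Then $Q[A]=L\pi_A$. The map $L$ turns tensor products over disjoint sets into ordinary products. We put $Q^\kappa[A]=L\pi_A^\kappa$.

Let $K_A$ be the space of functions of $v_{A\cup\mathrm{pa}(A)}$ that sum to zero over each sink of $A$. We regard them as functions on $\mathcal D_V$.

**Lemma 3 (Visible part of an interaction).** For every nonempty $A$, we have $L(T_A)=K_A$.

For $\mathcal F\subseteq\mathcal C$ and $k=(k_C)_{C\in\mathcal F}$ with $k_C\in K_C$, define the *packing sum*
$$\mathsf S_{\mathcal F}[A;k]=\sum_{\substack{\mathcal B\subseteq\mathcal F\\ \text{packing of }A}}\frac1{m_{A\setminus\bigcup\mathcal B}}\prod_{C\in\mathcal B}k_C . \tag{2}$$
Applying $L$ to (1) gives $Q^\kappa[A]=\mathsf S_{\mathcal C}[A;L\kappa]$. For reachable sets, a smaller family suffices.

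**Lemma 4 (Reduction to reachable sets).** Let $S\subseteq V$ and $\kappa\in\mathbb T$. There are unique $\eta^S_C\in K_C$, for $C\in\mathcal I(S)$, such that
$$Q^\kappa[A]=\mathsf S_{\mathcal I(S)}[A;\eta^S]\qquad\text{for every $A$ reachable from }S. \tag{3}$$
They are obtained by solving (3) for $A=C$ in order of increasing size.

We write $\eta=\eta^V$. By Lem. 1, all models in $\Omega(P)$ have the same $\eta$, which we denote by $\eta(P)$. Conversely, $P=\mathsf S_{\mathcal I}[V;\eta(P)]$. Thus $\eta$ is a system of coordinates for the data.

For each $C\in\mathcal I$, use Lem. 3 to fix a linear map $\sigma_C$ from functions on $\mathcal D_V$ to $T_C$, such that $L\sigma_C$ is the identity on $K_C$. Define new coordinates $\xi\in\mathbb T$ by
$$\xi_C=\begin{cases}\kappa_C+\sigma_C(\eta_C-L\kappa_C),&C\in\mathcal I,\\ \kappa_C,&C\notin\mathcal I.\end{cases} \tag{4}$$
By construction, $L\xi_C=\eta_C$ for intrinsic $C$.

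### 3.3 The Identified Set Theorem

A polynomial in $\xi$ is *packed in $A$* if it is a sum of terms, each multilinear in $(\xi_C)_{C\in\mathcal B}$ for some packing $\mathcal B$ of $A$.

**Theorem 1 (Identified Set Theorem).** The map $\kappa\mapsto\xi$ is a bijection of $\mathbb T$, polynomial in both directions. The law $\pi^\kappa_V$, written as a function $\pi(\xi)$, is packed in $V$. Define the affine space
$$\mathbb A_P=\{\xi\in\mathbb T:\ L\xi_C=\eta_C(P)\text{ for all }C\in\mathcal I\}.$$

(i) Every $\mathcal M\in\Omega(P)$ has $\xi(\mathcal M)\in\mathbb A_P$.

(ii) If $P$ is regular, the set $\{\xi(\mathcal M):\mathcal M\in\Omega(P)\}$ contains a nonempty open subset of $\mathbb A_P$.

Hence, for regular $P$, a polynomial in the counterfactual probabilities vanishes throughout $\Omega(P)$ if and only if it vanishes at $\pi(\xi)$ for every $\xi\in\mathbb A_P$.

In words, regular data fix the visible part of each intrinsic interaction and leave everything else locally free. Hidden-variable models also satisfy intricate inequalities. These bound the identified set, but they never lower its dimension, which is
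$$\sum_{C\in\mathcal C}\dim T_C-\sum_{C\in\mathcal I}\dim K_C .$$
The theorem covers conditional queries as well, since a ratio $a/b$ equals $c$ exactly when $a-cb$ vanishes.

For linear queries the criterion becomes a finite linear system. For $C\in\mathcal I$, put $\xi_C^\circ=\sigma_C\eta_C(P)$ and $F_C=T_C\cap\ker L$. For other $C\in\mathcal C$, put $\xi_C^\circ=0$ and $F_C=T_C$. Then $\mathbb A_P=\xi^\circ+\prod_CF_C$. Since $\pi(\xi)$ is packed, we can expand
$$\pi(\xi^\circ+\theta)=\pi(\xi^\circ)+\sum_{\mathcal B\ne\emptyset}\Lambda_{\mathcal B}\big((\theta_C)_{C\in\mathcal B}\big),\qquad\theta_C\in F_C, \tag{5}$$
where each $\Lambda_{\mathcal B}$ is multilinear and computed from $P$.

**Corollary 1 (Affine hull).** For regular $P$, the affine hull of the laws $\pi$ of models in $\Omega(P)$ is $\pi(\xi^\circ)$ plus the span of the values of the maps $\Lambda_{\mathcal B}$. A linear query $\varphi$ is identified at $P$ if and only if it is orthogonal to all these values. It then equals $\langle\varphi,\pi(\xi^\circ)\rangle$.

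Regularity excludes very little.

**Proposition 1 (Almost all data are regular).** In the coordinates $\eta\in\prod_{C\in\mathcal I}K_C$, the regular distributions form a nonempty open set. The other positive compatible distributions form a Lebesgue null set.

## 4. Fairness Tasks

### 4.1 Task 1: Identifiable contrasts

A contrast $\mathbb E[Y_{C_1}\mid E]-\mathbb E[Y_{C_0}\mid E]$, with $E$ an observed event, becomes a linear query after multiplication by the known number $P(E)$. This covers total, direct, indirect, and path-specific effects in any observed subpopulation. The two spurious measures of Plečko and Bareinboim (2022) reduce to linear queries too, since one of their terms is observational.

**Definition 5 (Elementary event).** Let $C_1,\dots,C_k$, with $k\ge0$, be disjoint intrinsic sets with no bidirected edge between any two of them. Let $v^1,\dots,v^k\in\mathcal D_V$. The associated *elementary event* is
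$$R_i(v^j_{\mathrm{pa}(i)})=v^j_i\qquad\text{for all }j\le k\text{ and }i\in C_j .$$

Different sets may refer to different counterfactual worlds. The probability of the event is $\prod_jQ[C_j](v^j)$, which is identifiable.

**Theorem 2 (Complete identification of linear queries).** For any diagram and any finite domains, a linear query $\langle\varphi,\pi\rangle$ is identifiable if and only if $\varphi$ is a linear combination of indicators of elementary events.

In words, cancellation can identify a query only by rewriting it in terms of elementary events. Testing identifiability amounts to testing membership in a known linear space, and the coefficients found give the identification formula.

**Example 3 (Identification by cancellation).** Take $Z_1\to Z_2\to X\to Y$, with $Z_1\leftrightarrow X$ and $Z_1\leftrightarrow Y$. The set $\{Y\}$ is intrinsic: pass to the district $\{Z_1,X,Y\}$, delete its sink $Z_1$, and separate $Y$ from $X$. The $x$-specific effect involves the event $\{Y_{x_1}=y,\,X=x_0\}$, which places conflicting values of $X$ in one district. For binary $X$, however,
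$$\mathbb 1\{Y_{x_1}=y,\,X=x_0\}=\mathbb 1\{Y_{x_1}=y\}-\mathbb 1\{Y=y,\,X=x_1\}.$$
The first event on the right is elementary. The second is a disjoint union of elementary events $\{V=v\}$. This subtraction is well known (Shpitser and Pearl, 2009). Thm. 2 accounts for all identities of this kind, in every diagram. □

### 4.2 Task 2: Certifiably fair prediction

Let $X\in V$ be a binary protected attribute and put $V'=V\setminus\{X\}$. A predictor is a real function $\widehat Y=f(X,V')$, such as a score. Write
$$\widehat Y_{x,x'}=f(x,V'_{x'})$$
for the prediction when $f$ is told that $X=x$ while its other inputs respond to $X=x'$.

A *basic measure* is a linear combination of terms $\mathbb E[\widehat Y_{x,x'}\mid E]$. Here $E$ is the sure event, an event $X=x''$, or an event $Z=z$ for a set $Z$ of non-descendants of $X$. Basic measures include the general, $x$-specific, and $z$-specific measures of Plečko and Bareinboim (2022). For instance,
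$$\begin{aligned}
x\text{-DE}&=\mathbb E[\widehat Y_{x_1,x_0}-\widehat Y_{x_0,x_0}\mid x_0],\\
x\text{-IE}&=\mathbb E[\widehat Y_{x_1,x_0}-\widehat Y_{x_1,x_1}\mid x_0],\\
x\text{-SE}&=\mathbb E[\widehat Y_{x_1,x_1}\mid x_0]-\mathbb E[\widehat Y_{x_1,x_1}\mid x_1].
\end{aligned}$$

**Definition 6 (Certifiably fair predictor).** A predictor is *certifiably fair* at $P$, for a given list of measures, if each measure on the list is zero in every $\mathcal M\in\Omega(P)$.

Business necessity is expressed by leaving the permitted effects off the list.

For $g:\mathcal D_V\to\mathbb R$, put
$$\Theta_g=\sum_x\mathbb E[g(x,V'_x)]=\sum_{v\in\mathcal D_V}g(v)\,Q[V'](v).$$
Every basic measure can be written as
$$\ell(f)+\Theta_{g(f)}, \tag{6}$$
where $\ell(f)$ and $g(f)$ are linear in $f$, with coefficients computed from $P$. For the sure event and for $Z=z$ this is immediate, because $Z_{x'}=Z$. For $E=\{X=x'\}$ the term is observational. For $x''\ne x'$, use
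$$P(x'')\,\mathbb E[\widehat Y_{x,x'}\mid x'']=\mathbb E[\widehat Y_{x,x'}]-P(x')\,\mathbb E[f(x,V')\mid x'].$$
It therefore suffices to decide when $\Theta_g$ is identified.

**Definition 7 (Clear and obscured sets).** A member of $\mathcal I(V')$ is *clear* if it is intrinsic, and *obscured* otherwise. For $A\subseteq V'$, define the *reference factor*
$$Q^\circ[A]=\mathsf S_{\text{clear}}[A;\eta(P)].$$

The clear and obscured sets depend only on the diagram. The reference factors are computed from $P$ and need not be nonnegative.

**Theorem 3 (Certification equations).** Let $P$ be regular. Then $\Theta_g$ is identified at $P$ if and only if, for every nonempty set $B$ that is a disjoint union of obscured sets,
$$\sum_{v\in\mathcal D_V}g(v)\,Q^\circ[V'\setminus B](v)\,k(v)=0\qquad\text{for all }k\in K_B. \tag{7}$$
In that case $\Theta_g=\sum_vg(v)\,Q^\circ[V'](v)$. The sufficiency of (7), and this formula, hold for every positive compatible $P$.

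In words, weight $g$ by the reference factor and sum out the variables outside $B\cup\mathrm{pa}(B)$. What remains must be a sum of functions, each of which omits some sink of $B$.

**Corollary 2 (Optimal certifiably fair predictor).** Let $P$ be regular and fix a finite list of basic measures. A predictor $f$ is certifiably fair if and only if, for each measure on the list, $g(f)$ satisfies (7) and
$$\ell(f)+\sum_vg(f)(v)\,Q^\circ[V'](v)=0.$$
These predictors form a linear space. Within any linear class of predictors, the certifiably fair one with least squared error for a square-integrable outcome $Y$ is the $L^2(P)$ projection of $\mathbb E[Y\mid V]$ onto the certifiably fair members of the class. Given $P$, $\mathbb E[Y\mid V]$, and a basis of the class, it can be computed with a number of arithmetic operations polynomial in $|\mathcal D_V|$ and the length of the list.

The Standard Fairness Model has no obscured sets. There (7) is empty, and Cor. 2 reduces to the causally constrained in-processing of Plečko and Bareinboim (2022). Path-specific and $v'$-specific measures are also linear queries that depend linearly on $f$. For these, Cor. 1 supplies the complete system of equations, though without the polynomial bound on its cost.

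**Example 4 (School and test score, continued).** In Ex. 1, the set $\{W_2\}$ is clear and $\{W_1\}$ is obscured. Also, $Q^\circ[\{W_2\}]=P(w_2\mid w_1)$. Let $P$ be regular and consider predictors $f(w_1,w_2)$. For the measure $x$-SE, Eq. (7) says that $\mathbb E[f\mid W_1]$ is constant. When this holds, every term $\mathbb E[\widehat Y_{x,x'}\mid x'']$ equals that constant, so $x$-DE, $x$-IE, and $x$-SE all vanish. The optimal certifiably fair predictor of this form is thus
$$\mathbb E[Y\mid W_1,W_2]-\mathbb E[Y\mid W_1]+\mathbb E[Y].$$
No predictor $f(w_1,w_2)$ with smaller squared error can be certified. □

**Example 5 (Confounding that forbids interactions).** Take $X\to W_1$, $X\leftrightarrow W_2$, and $W_1\leftrightarrow W_2$. Both singletons $\{W_1\}$ and $\{W_2\}$ are clear, while $\{W_1,W_2\}$ is obscured and has two sinks. At regular $P$, Eq. (7) shows that the $x$-IE of a predictor $f(w_1,w_2)$ is identified exactly when $f(w_1,w_2)=a(w_1)+b(w_2)$. Each mediator can be used in a certified predictor, but their interaction cannot. □

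### 4.3 Other relations with the literature

**Equality constraints.** The closest earlier result is that of Evans (2018). He showed that a discrete hidden-variable model has the same dimension as its nested Markov model, by studying the tangent cone at the uniform distribution. The openness statement in Prop. 1 corresponds to his theorem. Thm. 1 concerns all counterfactuals jointly and describes the models compatible with each given regular distribution. Indexing parameters by connected sets follows Drton and Richardson (2008), and indexing them by intrinsic sets follows Evans and Richardson (2019). The perturbation behind Lem. 2 adapts the parity constructions of Shpitser and Pearl (2008) and Evans (2018). The added point is that it shifts the cumulants exactly, at any fully noisy model.

**Identification from a given distribution.** Quantifier elimination (Geiger and Meek, 1999) and polynomial programming (Zhang et al., 2022; Duarte et al., 2024) can in principle compute sharp bounds for a given discrete query. Chen and Darwiche (2024) give a test of identifiability under additional constraints, which can include a known observational distribution. These methods examine one query at a time. Cor. 1 and Thm. 3 describe the whole space of identified linear queries, which is what optimization over predictors requires.

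**Fair prediction.** Nabi and Shpitser (2018) constrain identified path-specific effects. Kilbertus et al. (2017) obtain residualized predictors, similar to Ex. 1, under assumptions on the form of the mechanisms. When effects are not identified, Wu et al. (2019) bound them, and Kilbertus et al. (2019) study sensitivity to confounding. At the unit level, Fawkes and Evans (2023) show that counterfactual invariance is highly restrictive in generic discrete models. Our results concern contrasts of means, for which Ex. 4 shows that descendants of the attribute can remain usable.

## 5. Conclusions

A predictor can be certified as causally fair even when the effects of the attribute on its inputs are not identifiable. For finite domains and regular data, we have described exactly when this is possible. The description rests on one structural fact: in suitable coordinates, the compatible models fill an open part of an explicit affine space. The same fact yields a complete identification criterion for linear counterfactual queries.

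We have not treated continuous variables or the error from estimating $P$. At non-regular distributions our certificates remain valid, but Ex. 2 shows that further ones can exist.

## Appendix A. Proofs

### A.1 Proof of Lem. 2

**(i)** First let the sum in (1) run over all families of disjoint nonempty subsets. Then the equations $\pi_A=\pi^\kappa_A$ define $\kappa_C$ uniquely for every nonempty $C$, by induction on size. For singletons, $\kappa_i=\pi_i-\nu_i\in T_i$. Combining $\nu_i$ and $\kappa_i$ turns (1) into the moment–cumulant formula. So, for $|C|\ge2$, the number $\kappa_C(r)$ is the joint cumulant of the indicators $\mathbb 1\{R_i=r_i\}$, $i\in C$.

A joint cumulant is multilinear, and it vanishes if its arguments split into two independent groups. Thus $\kappa_C=0$ when $C$ is not connected. Summing over $r_i$ replaces one argument by the constant $1$ and so gives zero. Hence $\kappa_C\in T_C$.

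**(ii)** Let $u$ denote the shared exogenous variables. Given $u$, the $R_i$ are independent, with laws $k_i(\cdot\mid u)$ that are uniformly bounded below.

Choose a basis of $\mathbb T$ consisting of pure tensors $z_j=\bigotimes_{i\in C_j}z_{j,i}$, with $C_j\in\mathcal C$ and $z_{j,i}\in T_i$. Let $\tau=\sum_jt_jz_j\in\mathbb T$ be small. Choose numbers $c_{j,i}$ with $|c_{j,i}|=|t_j|^{1/|C_j|}$ and $\prod_{i\in C_j}c_{j,i}=t_j$.

For each $j$, take a spanning tree of bidirected edges in $C_j$. Attach a uniform random sign to each of its edges, independently over all $j$ and all edges, and independently of $u$. Let $s_{j,i}$ be the product of the signs of tree $j$ on the edges incident to $i$. Given $u$ and the signs, draw the $R_i$ independently from
$$k'_i=k_i(\cdot\mid u)+\sum_{j:\,i\in C_j}s_{j,i}\,c_{j,i}\,z_{j,i}.$$
For small $\tau$, these are probability laws that are still uniformly bounded below. Each sign is shared by the two ends of a bidirected edge. We therefore have a fully noisy compatible SCM $\mathcal M'$.

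Expand $\pi'_A=\mathbb E\bigotimes_{i\in A}k_i'$. In each term, every $i\in A$ selects either $k_i$ or an index $j$. Suppose the vertices selecting $j$ form a nonempty proper subset of $C_j$. Then some edge of tree $j$ has exactly one end in that subset. Its sign occurs exactly once, so the term has expectation zero. If instead all of $C_j$ selects $j$, each sign of that tree occurs twice and cancels. It follows that
$$\pi'_A=\sum_{\mathcal B\text{ packing of }A}\pi_{A\setminus\bigcup\mathcal B}\otimes\bigotimes_{C\in\mathcal B}\tau_C .$$
Substitute (1) for $\pi_{A\setminus\bigcup\mathcal B}$. The result is a sum over packings in which each block carries either $\kappa_C$ or $\tau_C$, and this sum is $\pi_A^{\kappa+\tau}$. By uniqueness, $\kappa(\mathcal M')=\kappa(\mathcal M)+\tau$.

**(iii)** Take a noisy model in $\Omega(P)$. Given $u$, redraw the values $R_i(p)$ independently across $i$ and $p$, each with its original conditional law. The new model is fully noisy. It generates the same $P$, because
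$$P(v)=\mathbb E\prod_iP\big(R_i(v_{\mathrm{pa}(i)})=v_i\mid u\big).\qquad∎$$

### A.2 Proof of Lem. 3

For $z\in T_i$, the function $Lz$ depends on $(v_i,v_{\mathrm{pa}(i)})$ and sums to zero over $v_i$. Every function $t(a,p)$ with $\sum_at(a,p)=0$ arises in this way. Indeed, take $z(r)=m_i\,\nu_i(r)\sum_pt(r(p),p)$. The values $r(p)$ are independent and uniform under $\nu_i$, so $z\in T_i$ and $Lz=t$.

Thus $L(T_A)$ is spanned by the products $\prod_{i\in A}t_i(v_i,v_{\mathrm{pa}(i)})$ of such functions. The value of a sink $i$ of $A$ occurs only in $t_i$. Hence $L(T_A)\subseteq K_A$.

Conversely, $K_A$ is spanned by products $\prod_{w\in A\cup\mathrm{pa}(A)}\phi_w(v_w)$ in which $\phi_w$ sums to zero whenever $w$ is a sink of $A$. Given such a product, define $\psi_w$ as follows.

- If $w$ is a sink of $A$, let $\psi_w=\phi_w$.
- If $w\in A$ is not a sink, let $\psi_w$ be a nowhere-zero function with sum zero, for example $(1,\dots,1,1-m_w)$.
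- If $w\in\mathrm{pa}(A)\setminus A$, let $\psi_w=1$.

In the last two cases, choose a child $c(w)\in A$ of $w$. Put
$$t_i=\psi_i(v_i)\prod_{w:\,c(w)=i}\frac{\phi_w(v_w)}{\psi_w(v_w)}.$$
Each $t_i$ has the required form, and $\prod_it_i=\prod_w\phi_w$. ∎

### A.3 Proof of Lem. 4

Packing sums have two properties.

(a) $\mathsf S_{\mathcal F}[A;k]$ is the product of the packing sums of the districts of $A$. This holds because every connected subset of $A$ lies in one district.

(b) Summing $\mathsf S_{\mathcal F}[A;k]$ over a sink $t$ of $A$ gives $\mathsf S_{\mathcal F}[A\setminus t;k]$. To see this, note that $t$ is not a parent of any block. If $t$ lies in a block, it is a sink of that block and the term sums to zero. Otherwise the term does not depend on $v_t$, and summation cancels its factor $1/m_t$.

By Lem. 3, both properties apply to $Q^\kappa[A]=\mathsf S_{\mathcal C}[A;L\kappa]$.

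Write $\mathsf S^*_{\mathcal F}[C;k]$ for the packing sum with the term $\mathcal B=\{C\}$ omitted. It involves only proper subsets of $C$. For $C\in\mathcal I(S)$, Eq. (3) forces
$$\eta^S_C=Q^\kappa[C]-\mathsf S^*_{\mathcal I(S)}[C;\eta^S].$$
We show by induction on $|C|$ that this function lies in $K_C$. It depends only on $v_{C\cup\mathrm{pa}(C)}$. Let $t$ be a sink of $C$. By the argument for (b), its sum over $v_t$ is
$$Q^\kappa[C\setminus t]-\mathsf S_{\mathcal I(S)}[C\setminus t;\eta^S].$$
The districts of $C\setminus t$ are smaller members of $\mathcal I(S)$, for which (3) already holds. By (a), the difference is zero.

Finally, the districts of any set reachable from $S$ belong to $\mathcal I(S)$. So (a) extends (3) to all such sets. ∎

### A.4 Proof of Thm. 1 and Cor. 1

For $C\in\mathcal I$, the two expressions for $Q^\kappa[C]$ give
$$\eta_C-L\kappa_C=\mathsf S^*_{\mathcal C}[C;L\kappa]-\mathsf S^*_{\mathcal I}[C;\eta].$$
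Since $\eta_B=L\xi_B$ for intrinsic $B$, Eq. (4) becomes
$$\kappa_C=\xi_C-\sigma_C\Big(\mathsf S^*_{\mathcal C}[C;L\kappa]-\mathsf S^*_{\mathcal I}[C;L\xi]\Big). \tag{8}$$
For $C\notin\mathcal I$ we have $\kappa_C=\xi_C$. The bracket in (8) involves only proper subsets of $C$. These relations can therefore be solved in either direction in order of increasing size, and they define a polynomial bijection with polynomial inverse.

A product of polynomials packed in disjoint sets is packed in their union, and linear maps preserve being packed. Induction on (8) now shows that
$$\kappa_C-\xi_C\ \text{ is packed in $C$ and does not involve }\xi_C. \tag{9}$$
By (1), $\pi(\xi)$ is packed in $V$.

Part (i) holds because $L\xi_C(\mathcal M)=\eta_C(P)$ for every $\mathcal M\in\Omega(P)$ and $C\in\mathcal I$.

For (ii), Lem. 2(iii) gives a fully noisy $\mathcal M\in\Omega(P)$. By Lem. 2(ii), and since $\kappa\mapsto\xi$ is a homeomorphism, every point of some neighborhood $O$ of $\xi(\mathcal M)$ in $\mathbb T$ comes from a compatible SCM. If the point lies in $O\cap\mathbb A_P$, then by (3) that SCM has observational distribution $\mathsf S_{\mathcal I}[V;\eta(P)]=P$. This proves (ii). The last assertion follows because a polynomial that vanishes on a nonempty open subset of an affine space vanishes on all of it.

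For Cor. 1, apply this assertion to $\langle\varphi,\pi\rangle-c$. The query is identified at $P$ exactly when $\langle\varphi,\pi(\xi^\circ+\theta)\rangle$ is constant in $\theta$. The terms of (5) have distinct multidegrees in the independent variables $\theta_C$. So constancy holds exactly when $\langle\varphi,\Lambda_{\mathcal B}(\cdot)\rangle$ vanishes for every $\mathcal B\neq\emptyset$. An affine hull is determined by the linear functionals that are constant on it and their values, which gives the stated description. ∎

### A.5 Proof of Prop. 1

The map $\kappa\mapsto\eta$ is the homeomorphism $\kappa\mapsto\xi$ followed by a surjective linear map, so it is open. By Lem. 2, the set $\mathcal E$ of points $\eta(P)$ with $P$ regular is open. It is nonempty because the uniform distribution is regular.

We use the theorem of Rosset et al. (2018) that the joint laws of finite-valued outputs, generated by a fixed network of independent hidden sources, form a semialgebraic set. Apply it to the outputs $R_i$, with one source for each clique of the bidirected graph. It shows that the compatible laws $\pi$ form a semialgebraic set.

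Let $N_\delta\pi$ be the law obtained by replacing each $R_i$, independently with probability $\delta$, by a uniform response function. For $0<\delta<1$ this gives a noisy compatible model. Conversely, every fully noisy model has this form for small $\delta$. Thus $P$ is regular exactly when $P=L(N_\delta\pi)$ for some compatible $\pi$ and some $\delta\in(0,1)$.

Since $\eta(P)$ is a rational function of $P$, the Tarski–Seidenberg theorem shows that $\mathcal E$ is semialgebraic. Letting $\delta\to0$ shows that $\eta(P)\in\overline{\mathcal E}$ for every positive compatible $P$. For a nonempty semialgebraic set, $\overline{\mathcal E}\setminus\mathcal E$ has smaller dimension than $\mathcal E$ (Bochnak et al., 1998, Sec. 2.8). It is therefore null. ∎

### A.6 Proof of Thm. 2

Sufficiency follows from Lem. 1 and the independence of $R_{C_1},\dots,R_{C_k}$. For necessity, let $\varphi$ be identifiable and put $\Phi(\xi)=\langle\varphi,\pi(\xi)\rangle$.

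**Step 1: invariance.** Define linear maps $p_C:T_C\to T_C$ by $p_C=\sigma_CL$ for $C\in\mathcal I$ and $p_C=0$ otherwise. Write $p\xi=(p_C\xi_C)_C$.

The model with independent uniform response functions is fully noisy and has $\xi=0$. So, for all small $\xi$, both $\xi$ and $p\xi$ come from fully noisy compatible SCMs. These have the same $\eta$, and hence the same positive observational distribution. It follows that $\Phi(\xi)=\Phi(p\xi)$ near zero, and therefore everywhere.

Since $\Phi$ is packed, it is a sum of multilinear terms $\Phi_{\mathcal B}$, one for each packing. Comparing multidegrees gives
$$\Phi_{\mathcal B}\big((\xi_C)_{C\in\mathcal B}\big)=\Phi_{\mathcal B}\big((p_C\xi_C)_{C\in\mathcal B}\big). \tag{10}$$

**Step 2: a leading term.** Write the orthogonal decomposition $\varphi=\sum_{A\subseteq V}\varphi_A$, where $\varphi_A\in T_A$ is viewed as a function of $r_A$ and $\varphi_\emptyset$ is constant. Constants are multiples of the indicator of the elementary event with $k=0$. We may therefore assume that there is a nonempty, inclusion-maximal $A$ with $\varphi_A\ne0$. Let $D_1,\dots,D_k$ be its districts and put $\mathcal B=\{D_1,\dots,D_k\}$.

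Both $\varphi_{A'}$ and the cumulants sum to zero in each coordinate. So, by (1), the contribution of $\varphi_{A'}$ to $\Phi$ is
$$\sum_{\substack{\mathcal P\text{ partition of }A'\\ \text{into connected sets}}}\Big\langle\varphi_{A'},\bigotimes_{C\in\mathcal P}\kappa_C\Big\rangle .$$
By (9), this is packed in $A'$. It can contribute to $\Phi_{\mathcal B}$ only if $A'\supseteq A$, and maximality then forces $A'=A$. Further, each $D_j$ must lie inside one block of $\mathcal P$, which forces $\mathcal P=\mathcal B$. Using (9) again,
$$\Phi_{\mathcal B}=\Big\langle\varphi_A,\bigotimes_{j}\xi_{D_j}\Big\rangle .$$

**Step 3: removing the leading term.** The tensors $\bigotimes_j\xi_{D_j}$ span $T_A$, and $\varphi_A$ is a nonzero element of $T_A$. Thus $\Phi_{\mathcal B}\ne0$. By (10), no $p_{D_j}$ is zero, so every $D_j$ is intrinsic. Also by (10), $\Phi_{\mathcal B}$ is a multilinear function of $L\xi_{D_1},\dots,L\xi_{D_k}$. Every such function is a linear combination of products of point evaluations, so
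$$\Big\langle\varphi_A,\bigotimes_j\xi_{D_j}\Big\rangle=\sum_{v^1,\dots,v^k}\lambda(v^1,\dots,v^k)\prod_j(L\xi_{D_j})(v^j)$$
for some coefficients $\lambda$.

Let $\varphi'$ be the combination, with the same coefficients, of the indicators of the elementary events given by $D_1,\dots,D_k$ and $v^1,\dots,v^k$. It is a function of $r_A$. The last display says that $\varphi'$ and $\varphi_A$ have the same inner product with every element of $T_A$. Hence $\varphi'_A=\varphi_A$, and all other components of $\varphi'$ are indexed by proper subsets of $A$.

The query $\varphi-\varphi'$ is identifiable. Consider the family of all subsets of sets that index nonzero components. In passing from $\varphi$ to $\varphi-\varphi'$, this family loses $A$ and gains no member. Induction on its size completes the proof. ∎

### A.7 Proof of Thm. 3 and Cor. 2

Write $\eta'=\eta^{V'}$ for the functions given by Lem. 4 with $S=V'$.

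**Step 1: clear sets are fixed by the data.** Suppose $B$ is reachable from $S$ and $B\subseteq C\subseteq S$. Then $B$ is reachable from $C$. Indeed, intersecting a sequence of moves with $C$ turns each move into a move of the same kind, or into no change.

Let $C$ be clear, so that it is reachable from both $V$ and $V'$. By the preceding observation, a subset of $C$ is reachable from $V$ if and only if it is reachable from $C$. The same holds with $V'$ in place of $V$. So $\mathcal I$ and $\mathcal I(V')$ have the same members inside $C$. The recursions defining $\eta_C$ and $\eta'_C$ then coincide, and $\eta'_C=\eta_C(P)$ throughout $\mathbb A_P$.

Apply (3) with $A=S=V'$, and group the packings by their obscured blocks. On $\mathbb A_P$ this gives
$$Q^\kappa[V']=\sum_{\substack{\mathcal B\text{ packing by}\\ \text{obscured sets}}}Q^\circ\Big[V'\setminus\bigcup\mathcal B\Big]\prod_{C\in\mathcal B}\eta'_C . \tag{11}$$

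**Step 2: obscured sets are free.** An obscured set $C$ is not intrinsic. So $\kappa_C=\xi_C$, and the definition of $\mathbb A_P$ places no constraint on $\xi_C$. The difference $\eta'_C-L\xi_C$ lies in $K_C$ and depends only on the $\xi_B$ with $B\subsetneq C$.

Set $\xi_C=\xi_C^\circ$ for all $C$ that are not obscured. By Lem. 3, we can then choose the remaining $\xi_C$, in order of increasing size, to give each $\eta'_C$ any prescribed value in $K_C$. Thus $(\eta'_C)_{C\text{ obscured}}$ ranges over all of $\prod_CK_C$ as $\xi$ ranges over $\mathbb A_P$.

**Step 3: the equations.** By Thm. 1, for regular $P$ the query $\Theta_g$ is identified at $P$ exactly when it is constant on $\mathbb A_P$. The terms of (11) have distinct multidegrees in the $\eta'_C$. By Step 2, constancy is therefore equivalent to
$$\sum_vg(v)\,Q^\circ\Big[V'\setminus\bigcup\mathcal B\Big](v)\prod_{C\in\mathcal B}k_C(v)=0$$
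for every nonempty packing $\mathcal B$ by obscured sets and all $k_C\in K_C$.

Put $B=\bigcup\mathcal B$. By Lem. 3, the products $\prod_Ck_C$ span
$$L\Big(\bigotimes_{C\in\mathcal B}T_C\Big)=L(T_B)=K_B .$$
The condition is therefore (7). When it holds, only the empty packing contributes to $\Theta_g$, which gives the stated value. This direction uses only (11) and Thm. 1(i), so it does not need regularity. This proves Thm. 3.

**Proof of Cor. 2.** By (6), a measure vanishes throughout $\Omega(P)$ exactly when $\Theta_{g(f)}$ is identified at $P$ and equals $-\ell(f)$. Thm. 3 turns this into the stated equations, which are linear and homogeneous in $f$. The projection statement follows from
$$\mathbb E(Y-f)^2=\mathbb E\big(Y-\mathbb E[Y\mid V]\big)^2+\mathbb E\big(\mathbb E[Y\mid V]-f\big)^2 .$$

For the operation count, put $N=|\mathcal D_V|\ge2^{|V|}$. A search over subsets finds the sets reachable from $V$ and from $V'$, and the disjoint unions of obscured sets. Along the search from $V$, Lem. 1 computes each c-factor from an earlier one with polynomially many operations in $N$. For any $t\in A$, packing sums satisfy
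$$\mathsf S_{\mathcal F}[A;k]=\frac{\mathsf S_{\mathcal F}[A\setminus t;k]}{m_t}+\sum_{C\in\mathcal F:\ t\in C\subseteq A}k_C\,\mathsf S_{\mathcal F}[A\setminus C;k].$$
Processing sets in order of size therefore yields $\eta(P)$ and all the reference factors in $O(N^3)$ operations. There are at most $N$ sets $B$, and each $K_B$ has a basis of at most $N$ product functions. So each measure contributes at most $N^2+1$ equations in $N$ unknowns. Gaussian elimination and least squares finish the computation. ∎

## References

Balke, A. and Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. *UAI*.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, Y. and Darwiche, A. (2024). Constrained identifiability of causal effects. arXiv:2412.02869.

Correa, J., Lee, S., and Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

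Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25.

Fawkes, J. and Evans, R. J. (2023). Results on counterfactual invariance. arXiv:2307.08519.

Geiger, D. and Meek, C. (1999). Quantifier elimination for statistical problems. *UAI*.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Kilbertus, N., Ball, P. J., Kusner, M. J., Weller, A., and Silva, R. (2019). The sensitivity of counterfactual fairness to unmeasured confounding. *UAI*.

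Kilbertus, N., Rojas-Carulla, M., Parascandolo, G., Hardt, M., Janzing, D., and Schölkopf, B. (2017). Avoiding discrimination through causal reasoning. *NeurIPS*.

Nabi, R. and Shpitser, I. (2018). Fair inference on outcomes. *AAAI*.

Plečko, D. and Bareinboim, E. (2022). Causal fairness analysis. arXiv:2207.11385.

Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51.

Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18.

Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9.

Shpitser, I. and Pearl, J. (2009). Effects of treatment on the treated: identification and generalization. *UAI*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

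Wu, Y., Zhang, L., Wu, X., and Tong, H. (2019). PC-fairness: a unified framework for measuring causality-based fairness. *NeurIPS*.

Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.
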